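# Stable Subspace Estimation from a Minimal Number of Adaptive Canonical Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $r$-dimensional subspace of $\mathbb R^m$ in general position is observed through projections onto sets of $r+1$ coordinates, under arbitrary bounded noise with noise-to-signal ratio $\epsilon/\delta$. If the sets are fixed in advance, all $\binom m{r+1}$ of them are needed for the worst-case error to vanish with the noise. We show that $m-r$ sets, the noiseless minimum, suffice if each may depend on earlier observations. A deterministic polynomial-time rule gives chordal error at most $\kappa\sqrt{m-r}\,\epsilon/\delta$ for every such subspace. The factor $\kappa$ is polynomial in $m$ for all $r$, is $m^{o(1)}$ when $r=m^{o(1)}$, and is constant for fixed $r$. When $\sqrt{m-r}\,\epsilon/\delta\le1$, this is within a factor $2\kappa$ of the best worst-case error attainable from any number of these projections.

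## I. Introduction

This paper asks whether a minimal set of canonical projections can be chosen, while the data are being collected, so that the estimate is stable for every subspace in general position.

Let $1\le r<m$ and $N=m-r$. Let $\mathbb U\subset\mathbb R^m$ be an $r$-dimensional subspace in *general position*, meaning that all $r\times r$ minors of a basis are nonzero. A *query* is a set $\omega_i\subset[m]$. Its response is
$$V_i^\omega=U_i^\omega+Z_i^\omega,$$
where $U_i^\omega$ is a basis of the projection of $\mathbb U$ onto the coordinates in $\omega_i$, and $Z_i^\omega$ is noise. Write $\sigma(\cdot)$ for the smallest singular value. Following Srivastava and Pimentel-Alarcón [1], we assume:

> **C1.** Every query has $r+1$ coordinates.
>
> **C2.** $\|Z_i^\omega\|_2\le\epsilon$.
>
> **C3.** $\sigma(V_i^\omega)\ge\delta>0$.

Subject to these conditions, an adversary chooses the bases and the noise.

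Let $b_i\in\mathbb R^m$ be a unit normal of the column space of $V_i^\omega$, padded with zeros outside $\omega_i$, and let $B=[b_1,\dots,b_N]$. The estimator of [1], [2] is $\hat{\mathbb U}=\ker B^{\mathsf T}$. Its error is measured by the chordal distance $d_{\mathbb G}(\mathbb U,\hat{\mathbb U})=\|P_{\mathbb U}-P_{\hat{\mathbb U}}\|_F/\sqrt2$, where $P$ denotes an orthogonal projector. For $N$ queries satisfying the identifiability condition of [2], it is proved in [1] that, for almost every noise,
$$d_{\mathbb G}(\mathbb U,\hat{\mathbb U})\le\frac{\epsilon\sqrt{2r(m-r)}}{\delta\,\sigma(B)}.\tag{1}$$
This bound can be evaluated once the data are in, but $\sigma(B)$ may turn out to be arbitrarily small.

**Example 1.** Let $m=3$ and $r=1$. The queries $\{1,3\}$ and $\{2,3\}$ identify every line in general position. Yet for small $\gamma$, the lines spanned by $(1,1,\gamma)$ and $(1,-1,\gamma)$ are almost orthogonal, while their observed projections differ by angles of at most $2\gamma$. The first response already shows that coordinate 3 is small. An observer who notices this can query $\{1,2\}$ next and tell the lines apart.

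**In this paper** we show that such decisions can always be made, in every dimension, without a single additional query. A *rule* chooses each query from the earlier responses. A *round* is a batch of queries chosen before any of their responses is seen.

> **Theorem 1.** Let $\kappa$ be any one of
> $$\kappa_1=23\,m^6,\qquad \kappa_2=14000\,r^8\exp\!\Big(5\sqrt{\ln(2r+1)\ln(m/r)}\Big),\qquad \kappa_3=4^{r^2+r+1}.$$
> There is a deterministic rule that makes exactly $m-r$ queries satisfying C1, uses $\mathrm{poly}(m)$ exact arithmetic operations, and has the following properties.
>
> (i) Whichever unit vectors $b_i$ supported on $\omega_i$ it receives, $\sigma(B)\ge 1/(\kappa\sqrt{m-r})$.
>
> (ii) Under C2–C3, for every $\mathbb U$ in general position,
> $$d_{\mathbb G}(\mathbb U,\hat{\mathbb U})\le\kappa\,\sqrt{m-r}\;\frac{\epsilon}{\delta}.\tag{2}$$
>
> The rules for $\kappa_1$ and $\kappa_2$ use $O(r\ln(m/r))$ rounds.

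The second theorem shows that the factor $\sqrt{m-r}$, the adaptivity, and the number of rounds are all necessary. *Worst-case error* means the supremum of the expected chordal error, over subspaces in general position and responses satisfying C2–C3.

> **Theorem 2.** Assume C1, and let $\epsilon>0$.
>
> (a) For any rule and any estimator, possibly randomized and with any number of queries, the worst-case error is at least $\frac12\min\{1,\sqrt{m-r}\,\epsilon/\delta\}$.
>
> (b) If at most $K$ queries are chosen in advance, possibly at random, every estimator has worst-case error at least $\frac12\big(1-K/\binom m{r+1}\big)$. For a deterministic pattern that omits even one set of size $r+1$, it is at least $\frac12$.
>
> (c) A deterministic rule that makes $m-r$ queries, and ensures $\sigma(B)>0$ for all unit vectors $b_i$ supported on them, needs at least $r\ln(m/r)$ rounds.

In words, for fixed $r$ and $\sqrt{m-r}\,\epsilon/\delta\le1$, the minimax error has order exactly $\sqrt{m-r}\,\epsilon/\delta$. It is attained with $m-r$ adaptive projections, whereas a fixed pattern needs all $\binom m{r+1}$. Theorem 1 is proved in Section III and Theorem 2 in Section IV.

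## II. Motivation

Pimentel-Alarcón, Boston and Nowak [2] characterized the patterns that identify a generic subspace without noise. At least $m-r$ queries are required, adaptive or not, since fewer normals leave a kernel of dimension greater than $r$. The bound (1) extended this theory to noisy data, and [1] closes by asking for bounds that avoid $\sigma(B)$ and behave well as $m-r$ grows. Theorem 2(b) shows that no fixed pattern short of the complete one has such a bound uniformly in $\mathbb U$. Theorem 1 obtains one, with the same estimator and the same number of projections, by choosing the pattern online.

If $\mathbb U$ were known, the choice would be easy. One would take $r$ rows of maximal volume in a basis [3] and query them together with each remaining coordinate. Here the good coordinates have to be learned from the queries, and every query spent on learning them is also indispensable to the final estimate.

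Adaptive sampling is well established in matrix completion, but with more freedom than we allow. The methods of [4], [5] may request entire columns, and their sample bounds depend on the coherence of the column space. The closest in spirit is [6], which detects unstable linear systems and repairs them with additional queries. Our budget permits no such repair.

The problem also resembles the control of growth in Gaussian elimination [7], [8]. The analogue of partial pivoting replaces the coordinate where the last normal is largest by an unused one. This can fail exponentially. Let $2\le N\le r+1$, break ties toward the smallest index, and answer the $k$th query with $b_k\propto e_k-\sum_{k<j\le N}e_j$. Then $B$ is a column-normalized version of Wilkinson's triangular matrix, padded with zero rows, and $\sigma(B)\le2^{2-N}$. Our main rule avoids this by discarding more coordinates than necessary and later taking some of them back.

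Several tools in the proof are borrowed. The determinant count in Lemma 2 is of the kind used in online row sampling [9]. Lemma 3 is a form of the greedy removal step of [10], [11]. The selection in Lemma 4 uses the volume sampling calculation of [12], [13]. Proposition 2 follows the merge-and-reduce scheme of [14] and uses barycentric spanners [15]. The new step is to combine Lemmas 2–4 under one potential, so that a quarter of the remaining queries can be spent at a constant multiplicative cost, whatever the responses.

## III. Proof

We first reduce Theorem 1 to finding a small right inverse of $B^{\mathsf T}$ (Lemma 1). We then show how to query when there are coordinates to spare (Lemma 2), and how to regain spare coordinates as the budget runs out (Lemmas 3 and 4). This gives $\kappa_1$ (Proposition 1). A tournament built on that rule gives $\kappa_2$ (Proposition 2), and a separate queue rule gives $\kappa_3$ (Proposition 3).

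For a matrix $M$, let $M_S$ denote its rows in $S$, $M_j$ its $j$th row, and $\|M\|_\infty$ the largest $\ell_1$ norm of a row. Let $E_S$ be the matrix with columns $e_j$, $j\in S$. Call $B\in\mathbb R^{m\times N}$ **$\kappa$-stable** if there is a matrix $F$ with $r$ zero rows such that $B^{\mathsf T}F=I$ and $\|F\|_\infty\le\kappa$.

**Lemma 1.** *If $B$ is $\kappa$-stable, then $\sigma(B)\ge1/(\kappa\sqrt N)$. If C1–C3 also hold, then so does (2).*

*Proof.* The first claim follows from $F^{\mathsf T}B=I$ and $\|F\|_F\le\kappa\sqrt N$.

Let $Q$ be an orthonormal basis of $\mathbb U$. Let $a$ be a unit normal of the $i$th true projection, and let $\alpha$ be its angle with the observed normal. Then
$$\epsilon\ge\|(Z_i^{\omega})^{\mathsf T}a\|=\|(V_i^{\omega})^{\mathsf T}a\|\ge\delta\sin\alpha .$$
The zero-padded vector $a$ is orthogonal to $\mathbb U$, so $\|Q^{\mathsf T}b_i\|\le\sin\alpha\le\epsilon/\delta$. The columns of $Q-FB^{\mathsf T}Q$ lie in $\hat{\mathbb U}$, which has dimension $r$. Hence
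$$d_{\mathbb G}(\mathbb U,\hat{\mathbb U})=\|(I-P_{\hat{\mathbb U}})Q\|_F\le\|FB^{\mathsf T}Q\|_F .$$
The last matrix has at most $N$ nonzero rows, each of norm at most $\kappa\epsilon/\delta$. ∎

In the rest of this section, a normal is an arbitrary unit vector supported on its query.

**Lemma 2 (Spare coordinates).** *Let $n\ge1$ and $|S|\ge r+3n-2$. There is a rule that makes $n$ queries inside $S$, in at most $\min\{n,2r\}$ rounds, such that the matrix $C$ of their normals satisfies $C^{\mathsf T}D=I$ for some $D$ that vanishes outside $S$ and has $\|D\|_2^2\le2(r+1)^3$.*

*Proof.* First let $n\le2r$, and work in a set $T\subset S$ of size $r+2n-1$. We keep a growing set $Y\subset T$ of closed coordinates, initially empty. After $k$ queries, let $C$ hold the current normals and put $\Gamma=C_Y^{\mathsf T}C_Y$. We maintain
$$\det\Gamma\ge(r+1)^{|Y|-2k},\qquad C_j\Gamma^{-1}C_j^{\mathsf T}\le r\quad(j\in T\setminus Y).\tag{3}$$
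Both inequalities are trivial for $k=0$. Hadamard's inequality gives $\det\Gamma\le1$, so $|Y|\le2k$. Thus for $k<n$ the set $T\setminus Y$ has at least $r+1$ elements, and we query any $r+1$ of them.

Let $c$ be the new normal, and choose $j$ with $c_j^2\ge1/(r+1)$. Let $a$ equal $C_Y\Gamma^{-1}C_j^{\mathsf T}$ on $Y$ and zero elsewhere. Then $C^{\mathsf T}a=C_j^{\mathsf T}$ and $\|a\|^2\le r$. The vector $d=(e_j-a)/c_j$ therefore satisfies
$$C^{\mathsf T}d=0,\qquad c^{\mathsf T}d=1,\qquad\|d\|\le r+1 .$$
Append $c$ to $C$, append $d$ to $D$, and add $j$ to $Y$. All later normals vanish on the support of $d$, so $C^{\mathsf T}D=I$ throughout.

On the enlarged set $Y$, the new column of $C$ is $c_je_j$. So $\det\Gamma$ has been multiplied by $c_j^2$, and the first inequality in (3) persists. While some coordinate violates the second inequality, add it to $Y$. By the matrix determinant lemma, each such addition multiplies $\det\Gamma$ by more than $r+1$. When this stops, (3) is restored. After $n$ queries, $\|D\|_2^2\le n(r+1)^2\le2(r+1)^3$.

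If $n>2r$, write $n=\sum_\ell n_\ell$ with $r\le n_\ell\le2r$. Since $\sum_\ell(r+2n_\ell-1)\le3n-1\le|S|$, we can run these instances in parallel on disjoint subsets of $S$. The resulting $D$ is block diagonal and obeys the same bound. ∎

To use Lemma 2 repeatedly, we track a set $S$ of coordinates available for querying. A **state** consists of the matrix $B$ of the $k$ normals received so far, a set $S$, and matrices $F,G$ such that
$$B^{\mathsf T}F=I,\qquad F_S=0,\qquad B^{\mathsf T}G=0,\qquad G_S=I.\tag{4}$$
Equivalently, $[B,E_S]^{\mathsf T}[F,G]=I$. In particular, the *excess* $h=m-k-|S|$ is nonnegative. Define
$$\lambda=\frac1{120(r+1)^3},\qquad\Phi=m+\|G\|_F^2+\lambda\|F\|_F^2,\qquad\Psi=(h+1)\Phi .$$

**Lemma 3 (Taking back a coordinate).** *If $h\ge1$, there is a state with the same $B$, one more element in $S$, and no larger $\Psi$.*

*Proof.* Let $P$ be the orthogonal projector onto $\ker[B,E_S]^{\mathsf T}$. It has trace $h$, and $P_{jj}=0$ for $j\in S$. Replacing $[F,G]$ by $(I-P)[F,G]$ preserves (4) and does not increase $\Phi$. So we may assume $PF=0$ and $PG=0$.

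For $j$ with $P_{jj}>0$, put $g=Pe_j/P_{jj}$. Then $g_j=1$, $\|g\|^2=1/P_{jj}$, and $g$ is orthogonal to all columns of $B$, $E_S$, $F$ and $G$. Hence
$$S'=S\cup\{j\},\qquad F'=F-gF_j,\qquad G'=[\,G-gG_j,\ g\,]$$
is a state, and
$$\Phi'-\Phi=\frac{1+\|G_j\|^2+\lambda\|F_j\|^2}{P_{jj}} .$$
Over the eligible $j$, the numerators sum to at most $\Phi$ and the denominators sum to $h$. Some $j$ therefore gives $\Phi'\le(1+1/h)\Phi$, and then $\Psi'=h\Phi'\le\Psi$. ∎

**Lemma 4 (One phase).** *Suppose that $h=n-1$ and $|S|\ge r+3n-2$. Obtain $C$ from Lemma 2, and put $B'=[B,C]$. Then there is a state for $B'$ with excess $2n-2$ and $\Psi'\le4.2\,\Psi$.*

*Proof.* Let $P$ be the orthogonal projector onto $X=\ker B'^{\mathsf T}$, and put $\Lambda=E_S^{\mathsf T}PE_S$. The range of $\Lambda$ is $E_S^{\mathsf T}X$, which is contained in $\ker C_S^{\mathsf T}$. Conversely, if $C_S^{\mathsf T}v=0$, then $Gv\in X$ and $(Gv)_S=v$. So the range equals $\ker C_S^{\mathsf T}$, and $\Lambda$ has exactly $|S|-n$ positive eigenvalues $\mu_i$. For corresponding orthonormal eigenvectors $v_i$,
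$$1=\langle E_Sv_i,Gv_i\rangle=\langle PE_Sv_i,Gv_i\rangle\le\sqrt{\mu_i}\,\|Gv_i\| .$$
Consequently
$$\sum_i1/\mu_i\le\|G\|_F^2 .\tag{5}$$

We now select $S'\subset S$ of size $p=|S|-2n+1\ge1$. For $T\subset S$, let $\Sigma_q(T)$ be the sum of the principal $q\times q$ minors of $\Lambda$ with indices in $T$. When $\Sigma_p(T)>0$, put
$$\phi(T)=(|T|-p+1)\,\frac{\Sigma_{p-1}(T)}{\Sigma_p(T)} .$$
Let $\mathsf s_q$ be the $q$th elementary symmetric polynomial in the numbers $1/\mu_i$. Expanding the product shows that $\mathsf s_1\mathsf s_{n-1}\ge n\,\mathsf s_n$. Together with (5), this gives
$$\phi(S)=2n\,\frac{\mathsf s_n}{\mathsf s_{n-1}}\le2\,\mathsf s_1\le2\|G\|_F^2 .$$

All principal minors of $\Lambda$ are nonnegative, and $\sum_{j\in T}\Sigma_q(T\setminus\{j\})=(|T|-q)\Sigma_q(T)$. Applying this with $q=p-1$ and $q=p$ shows that, whenever $|T|>p$ and $\Sigma_p(T)>0$, some $j\in T$ has $\Sigma_p(T\setminus\{j\})>0$ and $\phi(T\setminus\{j\})\le\phi(T)$. Delete elements of $S$ in this way until a set $S'$ of size $p$ remains. The principal submatrix $\Lambda'$ on $S'$ is invertible, and $\operatorname{tr}(\Lambda'^{-1})=\phi(S')\le2\|G\|_F^2$.

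With $D$ from Lemma 2, define
$$G'=PE_{S'}\Lambda'^{-1},\qquad F'=[\,F,\ \ GD_S-G'D_{S'}\,].$$
Clearly $B'^{\mathsf T}G'=0$ and $G'_{S'}=I$. Since $C$ vanishes outside $S$, we have $C^{\mathsf T}F=0$ and $C^{\mathsf T}G=C_S^{\mathsf T}$. It follows that $B'^{\mathsf T}F'=I$ and $F'_{S'}=0$. So this is a state, with excess $h'=h-n+(2n-1)=2n-2$.

Finally, $\|G'\|_F^2=\operatorname{tr}(\Lambda'^{-1})\le2\|G\|_F^2$, and
$$\lambda\|GD_S-G'D_{S'}\|_F^2\le\lambda(1+\sqrt2)^2\,\|G\|_F^2\cdot2(r+1)^3\le0.1\,\|G\|_F^2 .$$
Thus $\Phi'\le2.1\,\Phi$. Since $h'+1\le2(h+1)$, the lemma follows. ∎

**Proposition 1.** *There is a rule with $N$ queries and $O(r\ln(m/r))$ rounds whose matrix $B$ is always $\kappa_1$-stable.*

*Proof.* Start with no normals and $S=\emptyset$, so that $h=m$ and $\Psi=m(m+1)$. While $s\ge1$ queries remain, carry out the following phase with $n=\lceil s/4\rceil$.

1. Apply Lemma 3 until $h=n-1$.
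2. Apply Lemma 4.

Before step 1 we always have $h\ge n-1$, because $n$ never increases and a phase of length $n$ ends with excess $2n-2$. After step 1, $|S|=r+s-n+1\ge r+3n-2$, because $s\ge4n-3$. So both steps are legitimate. When no queries remain, apply Lemma 3 until $h=0$. Then $|S|=r$, and $F$ has $r$ zero rows.

Each phase multiplies $s$ by at most $3/4$, so the number $\ell$ of phases satisfies $(4/3)^{\ell-1}\le N$. Since $4.2<(4/3)^5$, the final potential is at most $4.2\,N^5m(m+1)$. Therefore
$$\|F\|_F^2\le\Psi/\lambda\le504\,(r+1)^3N^5m(m+1)\le504\,m^{10},$$
and $\|F\|_\infty\le\sqrt N\|F\|_F\le23\,m^6$.

If $N\le8r$, there are at most $N=O(r\ln(m/r))$ rounds. Otherwise $O(\ln(m/r))$ phases begin with $s>8r$, and each takes at most $2r$ rounds. The remaining phases take at most $8r$ rounds in total. ∎

The next proof uses one result of Awerbuch and Kleinberg [15]. Given a finite set of vectors spanning $\mathbb R^r$, one can find, in deterministic polynomial time, a basis within the set in which every vector of the set has coefficients of magnitude at most 2.

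**Proposition 2.** *There is a rule with $N$ queries and $O(r\ln(m/r))$ rounds whose matrix $B$ is always $\kappa_2$-stable.*

*Proof.* We maintain a partition of $[m]$ into clusters. A cluster $A$ has a *core* $J\subset A$ of size $\min\{|A|,r\}$, and a matrix $B$ of $|A|-|J|$ normals supported in $A$. It also has matrices $F,G$ that satisfy (4) with $S=J$, where every entry of $G$ has magnitude at most 2. All three matrices have rows indexed by $A$.

Initially there are $\lceil m/r\rceil$ clusters, all of size $r$ except possibly one smaller one. They have $J=A$, $G=I$, and no normals. Put
$$L=\left\lceil\sqrt{\frac{6\ln(m/r)}{\ln(2r+1)}}\right\rceil,\qquad t=\big\lceil(m/r)^{1/L}\big\rceil,\qquad R=23(tr)^6 .$$
At each of $L$ levels, merge the clusters in groups of $t$, allowing one smaller group. A group of one cluster is left alone. Since $t^L\ge\lceil m/r\rceil$, a single cluster remains at the end.

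To merge a group, let $A$ be the union of its clusters and $T$ the union of their cores, so that $r<|T|\le tr$. Let $B_0,F_0,G_0$ be the block diagonal sums of their matrices. Run Proposition 1 on $T$. It yields $|T|-r$ normals $C$ and a matrix $D$, with rows indexed by $T$, such that $C_T^{\mathsf T}D=I$ and $\|D\|_\infty\le R$.

Set $B=[B_0,C]$, which has $|A|-r$ columns, and $F_1=[F_0,\,G_0D]$. Since $(F_0)_T=0$ and $(G_0)_T=I$, we have $B^{\mathsf T}F_1=I$. In particular, $\ker B^{\mathsf T}\subset\mathbb R^A$ has dimension $r$. Apply [15] to the rows of a basis of this kernel. This gives a new core $J$ and a basis $G$ with $G_J=I$ and entries of magnitude at most 2. Then $F=F_1-G(F_1)_J$ completes the merged cluster, and
$$\|F\|_\infty\le(2r+1)\big(\|F_0\|_\infty+2rR\big).$$

By induction, $\|F\|_\infty\le R\big((2r+1)^{\ell+1}-(2r+1)\big)$ after $\ell$ levels. Since $t\le2(m/r)^{1/L}$, the final cluster has
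$$\|F\|_\infty\le1472\,r^6(m/r)^{6/L}(2r+1)^{L+1}\le1472\,r^6(2r+1)^2e^{2\sqrt{6\ln(2r+1)\ln(m/r)}}\le\kappa_2 .$$

Merges on the same level run in parallel, so there are $O(rL\ln t)$ rounds. For $m\ge2r$, we have $L\ln t\le L\ln2+\ln(m/r)=O(\ln(m/r))$. For $m<2r$, there are at most $N=O(r\ln(m/r))$ rounds. ∎

For fixed $r$, a weighted form of pivoting removes the dependence on $m$ altogether.

**Proposition 3.** *There is a rule with $N$ queries whose matrix $B$ is always $\kappa_3$-stable.*

*Proof.* Keep a queue of $r+1$ coordinates in positions $0,\dots,r$. Query the queue, and let $\beta_i$ be the entry of the normal at position $i$. Remove the coordinate in a position $p$ that maximizes $4^{ri}|\beta_i|$. Move each coordinate in a position above $p$ down by one, and place an unused coordinate in position $r$. Stop when there is no unused coordinate to place. This takes $N$ queries and leaves $r$ coordinates that were never removed.

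Put $\theta=4^{r+1}$. The choice of $p$, together with $\sum_i|\beta_i|\ge1$, gives
$$|\beta_i/\beta_p|\le(\theta/4)^{p-i},\qquad1/|\beta_p|\le\tfrac43\theta^p .$$
Given $y\in\mathbb R^N$, solve $B^{\mathsf T}x=y$ by setting $x=0$ on the $r$ surviving coordinates and going through the queries in reverse order. Each equation determines $x$ at the coordinate removed by that query. This defines a linear map $x=Fy$, where $B^{\mathsf T}F=I$ and $F$ has $r$ zero rows.

Let $\|y\|_\infty\le1$. We claim that at every query, the entry of $x$ at position $i$ has magnitude at most $4\theta^i$. We use backward induction. Entries at positions $i<p$ are at most $4\theta^i$, and those at positions $i>p$ are at most $4\theta^{i-1}$. This follows from the claim for the next query; at the last query these entries are zero. The entry at position $p$ is therefore at most
$$\tfrac43\theta^p+4\theta^p\sum_{i<p}4^{i-p}+4\theta^{p-1}\sum_{p<i\le r}4^{i-p}\le4\theta^p,$$
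because the two sums are at most $1/3$ and $\theta/3$. This proves the claim, and hence $\|F\|_\infty\le4\theta^r=\kappa_3$. ∎

*Proof of Theorem 1.* Combine Lemma 1 with Propositions 1–3. Each rule makes polynomially many choices, each among at most $m$ candidates. The quantities compared come from matrix products, inverses, projectors, and characteristic polynomials, whose coefficients give the numbers $\Sigma_q$. All of these take polynomially many arithmetic operations. ∎

## IV. Limits on Sampling and Adaptivity

Parts (a) and (b) of Theorem 2 use pairs of distant subspaces that can produce identical responses.

**Lemma 5.** *Let $\mathbb U_+,\mathbb U_-$ be in general position, and let $a_\pm$ be unit normals of their projections onto $\omega$. Suppose that a vector $b\in\mathbb R^{\omega}$ makes an acute angle with sine at most $\epsilon/\delta$ with both $a_+$ and $a_-$. Then some response to $\omega$ satisfies C2–C3 for both subspaces.*

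*Proof.* Let $V$ be $\delta$ times an orthonormal basis of $b^\perp$. Since $a_\pm\notin b^\perp$, the matrix $(I-a_\pm a_\pm^{\mathsf T})V$ is a basis of $a_\pm^\perp$. It differs from $V$ by a matrix of norm $\delta\sin\angle(a_\pm,b)\le\epsilon$. ∎

If all responses agree, then by the triangle inequality the errors of any estimate for $\mathbb U_+$ and for $\mathbb U_-$ sum to at least $d_{\mathbb G}(\mathbb U_+,\mathbb U_-)$.

*Proof of Theorem 2.* **(a)** Fix $0<\tau<\min\{\epsilon/\delta,N^{-1/2}\}$, and let $v=\mathbf 1/\sqrt r\in\mathbb R^r$. Choose $H=\mathbf 1v^{\mathsf T}+\Delta\in\mathbb R^{N\times r}$ with all square minors nonzero and $\|\Delta\|_2\le\gamma$. Then
$$\mathbb U_\pm=\operatorname{span}\begin{bmatrix}I_r\\ \pm\tau H\end{bmatrix}$$
are in general position.

A query $\omega$ that omits $q$ of the first $r$ coordinates contains $q+1$ of the last $N$. So there is a unit vector $c\in\mathbb R^N$, supported on those $q+1$ coordinates, such that $H^{\mathsf T}c$ vanishes on $[r]\setminus\omega$. The two true normals are proportional to $(\mp\tau H^{\mathsf T}c,\,c)$. Each makes an angle with $b=(0,c)$ whose tangent is $\tau\|H^{\mathsf T}c\|$.

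If $q=0$, then $c$ is a signed coordinate vector and $\|H^{\mathsf T}c\|\le1+\gamma$. If $q\ge1$, a zero entry of $H^{\mathsf T}c$ forces $|\mathbf 1^{\mathsf T}c|\le\sqrt r\,\gamma$, so $\|H^{\mathsf T}c\|\le(\sqrt r+1)\gamma$. For small $\gamma$, Lemma 5 therefore applies to every possible query.

As $\gamma\to0$, the two subspaces tend to limits that share $v^\perp\times\{0\}$. Their remaining directions are $(v,\pm\tau\mathbf 1)$. Thus
$$d_{\mathbb G}(\mathbb U_+,\mathbb U_-)\to\frac{2\tau\sqrt N}{1+\tau^2N}\ge\tau\sqrt N .$$
The worst-case error is at least half of this limit. Now let $\tau$ increase to its upper bound.

**(b)** Some set $\omega_0$ of size $r+1$ is queried with probability at most $K/\binom m{r+1}$. For a deterministic incomplete pattern, take $\omega_0$ to be an omitted set. Relabel so that $\omega_0=[r+1]$.

In $\mathbb R^{r+1}$, take bases of the hyperplanes with normals $(1,\dots,1)$ and $(1,\dots,1,-r)$. These normals are orthogonal and have no zero entries. Extend both bases by generic rows to $m\times r$ matrices in general position, and multiply each row $j>r+1$ by $\gamma^j$. Let $\mathbb U_\pm$ be the resulting spans.

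For $\omega\ne\omega_0$, all entries of the normal on $\omega$ are nonzero before the scaling, and the scaling divides entry $j>r+1$ by $\gamma^j$. As $\gamma\to0$, both unit normals therefore tend, up to sign, to $e_{\max\omega}$. So for small $\gamma$, Lemma 5 applies to every query other than $\omega_0$.

Meanwhile $\mathbb U_\pm$ tend to the two original hyperplanes, which are at distance 1. The worst-case error is thus at least half the probability that $\omega_0$ is not queried.

**(c)** Suppose that the current matrix $B$ has $\dim\ker B^{\mathsf T}=d$, and that the next round consists of $\omega_1,\dots,\omega_t$. If $t(r+1)>d$, the map
$$\mathbb R^{\omega_1}\oplus\dots\oplus\mathbb R^{\omega_t}\to\mathbb R^m/\operatorname{span}B,\qquad(z_1,\dots,z_t)\mapsto\sum_iz_i,$$
has a nonzero kernel element $(z_1,\dots,z_t)$. Answering with $z_i/\|z_i\|$ whenever $z_i\ne0$ makes the normals dependent, contrary to the guarantee.

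Hence $t\le d/(r+1)$, and a round multiplies $d$ by at least $r/(r+1)$. Since $d$ must fall from $m$ to $r$, the number of rounds is at least $\ln(m/r)/\ln(1+1/r)\ge r\ln(m/r)$. ∎

## V. Conclusions

For projections onto $r+1$ coordinates under bounded adversarial noise, uniform stability over subspaces in general position requires all $\binom m{r+1}$ projections if the pattern is fixed. It requires only $m-r$ if the pattern is adaptive. The resulting bound does not involve $\sigma(B)$ or any coherence parameter, and for fixed $r$ its dependence on $m-r$ is optimal.

The dependence on $r$ is not settled, and we have not tried to optimize the exponents. In particular, we do not know whether Theorem 1 holds with $\kappa$ polynomial in $r$ and independent of $m$.
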